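\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\SDP}{\mathrm{SDP}}

\begin{document}

\title{Multidimensional Frequency-Selective Vandermonde Decomposition: The Exact Rank Limit and a Rank-Free Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the semidefinite constraints used to confine multidimensional (MD) frequencies to known intervals. Li, Zhang, Ding and Wang showed that these constraints characterize the frequency-selective (FS) Vandermonde decomposition of a multilevel Toeplitz matrix with level sizes $N_1\le\dots\le N_d$ when its rank is below $N_1$. We prove that the exact range is rank at most $N_1+N_2-3$, in every dimension and for all intervals. Slightly larger constraint matrices reach $N_1+N_2-2$, and no finite family of scalar localizing polynomials goes further. We then drop the rank condition. For narrow intervals of width $\Delta$, every feasible matrix has an FS decomposition up to a relative error $O(\Delta^2+\Delta/N_1)$, with a constant that depends only on $d$. For equal level sizes of at least eight the error is $O(\Delta^2)$, and this exponent is optimal. Corresponding guarantees are derived for the FS atomic norm.
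\end{abstract}

\section{Introduction}
In radar, channel estimation and imaging, a few multidimensional (MD) frequencies must be estimated from few samples, and an interval containing each frequency coordinate is often known in advance. Atomic norm methods \cite{tang,chi} turn such problems into semidefinite programs (SDPs) through the Vandermonde decomposition of Toeplitz matrices. In one dimension, the frequency-selective (FS) decomposition of Yang and Xie \cite{yangxie} encodes an interval exactly by one extra matrix inequality.

The MD case is harder. For a multilevel (ML) Toeplitz matrix with level sizes $N_1\le\dots\le N_d$, Yang, Xie and Stoica \cite{yxs} obtained a Vandermonde decomposition when the rank is below $N_1$. Under the same condition, Li, Zhang, Ding and Wang \cite[Theorem~2]{li} proved that $d$ localizing inequalities characterize the MD-FS decomposition; see also \cite{li2}. Lasserre \cite{lasserre} gave an analogous condition for general semialgebraic sets. For quadratic constraints it allows ranks up to the relaxation order, which corresponds to $N_1-1$ here. Without support constraints, larger ranks are known to be admissible \cite{blekherman,bsv,qian}. For instance, the sharp condition for $d=2$ and $N_1\ge3$ is rank below $2(N_1+N_2)-6$ \cite{bsv,qian}. However, these results do not locate the frequencies. Error bounds without rank conditions are known for polynomial optimization on a cube \cite{laurentslot,baldislot,gribling}, and asymptotically optimal rates were recently found \cite{optimal}. They need the relaxation order to be large compared with the degree of the polynomial, whereas in harmonic retrieval every entry of the Toeplitz matrix matters.

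In this paper, the theorem of \cite{li} is improved in two directions. First, we find its exact range, rank at most $N_1+N_2-3$. We extend this to $N_1+N_2-2$ by enlarging the localizing matrices, and show that no finite family of scalar localizing polynomials does better. Thus intervals cut the admissible rank in two dimensions to about half of its unconstrained value. Second, we prove a decomposition that holds at every rank. Its error is governed by the interval widths and does not grow with the array size, so narrow intervals play the role that a higher relaxation order plays in polynomial optimization. This gives theoretical support to the observation in \cite{li} that the SDP performs well beyond the rank condition.

Section II fixes the model. Section III proves the decomposition theorems and applies them to the atomic norm. Section IV gives examples, and Section V concludes.

\section{Problem Formulation}
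Let $d\ge2$ and order the sizes so that $2\le N_1\le\dots\le N_d$. Put $n_i=N_i-1$, $N_D=\prod_iN_i$ and
\begin{align}
R\triangleq n_1+n_2=\min_{i\ne j}(n_i+n_j).
\end{align}
Let $\U=\mathbb R/\mathbb Z$. For $\bm f\in\U^d$ write $z_i=e^{\imath2\pi f_i}$ and $\bm a(\bm f)=(\bm z^{\bm k})_{\bm k\in[\bm0,\bm n]}$, where $[\bm k,\bm l]$ denotes a box of integer vectors. The unit vectors are $\bm e_i$, and $\bm 1=\sum_i\bm e_i$. We observe
\begin{align}
\bm y=\bm\Phi\bm x^\star,\qquad \bm x^\star=\sum\nolimits_\ell\alpha_\ell\bm a(\bm f_\ell),
\end{align}
where $\alpha_\ell\in\mathbb C$ and $\bm f_\ell\in\F=\F_1\times\dots\times\F_d$. Each $\F_i=[f_{L,i},f_{H,i}]$ is a known closed arc with center $c_i$ and length $\Delta_i\in(0,1)$. The function
\begin{align}
\label{eq:g}
g_i(f_i)=2\cos(2\pi(f_i-c_i))-2\cos(\pi\Delta_i)
\end{align}
is positive in the interior of $\F_i$ and negative outside $\F_i$. It is the polynomial used in \cite{li,yangxie}.

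A Hermitian matrix $\bm T$ indexed by $[\bm0,\bm n]$ is ML Toeplitz if $\bm T(\bm k,\bm l)=\mathcal B(\bm k-\bm l)$ for some array $\mathcal B$. Throughout, $\bm T$ denotes such a matrix. A Vandermonde decomposition of $\bm T$ is a finite sum
\begin{align}
\label{eq:VD}
\bm T=\sum\nolimits_{\ell}\sigma_\ell\bm a(\bm f_\ell)\bm a^H(\bm f_\ell),\qquad\sigma_\ell>0.
\end{align}
It is an \emph{MD-FS decomposition} if every $\bm f_\ell$ lies in $\F$. We ask how well semidefinite constraints describe the matrices that have one.

\section{Decomposition Theorems and the FS Atomic Norm}
We first express the constraints through a linear functional. We then treat low rank and arbitrary rank in turn, and finally return to the atomic norm.

\subsection{Atomic Norm and Localizing Constraints}
\begin{definition}
The MD-FS atomic norm $\|\bm x\|_{\cA(\F)}$ is the minimum of $\sum_\ell|\alpha_\ell|$ over all representations $\bm x=\sum_\ell\alpha_\ell\bm a(\bm f_\ell)$ with $\bm f_\ell\in\F$. Replacing $\F$ by $\U^d$ gives the ordinary atomic norm $\|\bm x\|_{\cA}$.
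\end{definition}

Let $\cP_{\bm m}$ be the space of polynomials in $\bm z$ with exponents in $[\bm0,\bm m]$, and let $\cT$ be the space of trigonometric polynomials with exponents in $[-\bm n,\bm n]$. We write $\|\cdot\|_X$ for the supremum norm on a set $X$, and $\|\cdot\|_\infty$ when $X=\U^d$. Define $L:\cT\to\mathbb C$ by $L(\bm z^{\bm k})=\mathcal B(\bm k)$, and put $t_0=L(1)={\rm Tr}(\bm T)/N_D$. Then \eqref{eq:VD} says that $L(p)=\sum_\ell\sigma_\ell p(\bm f_\ell)$. The constraints of \cite{li} are
\begin{align}
\label{eq:C}
\bm T\succeq\bm0,\qquad\bm T_{g_i}\succeq\bm0,\quad i=1,\dots,d.
\end{align}
They mean that $L(|p|^2)\ge0$ for $p\in\cP_{\bm n}$ and $L(g_i|p|^2)\ge0$ for $p\in\cP_{\bm n-\bm1}$.

For a real $h\in\cT$ with coordinate degrees $\bm m$, let $\widehat{\bm T}_h$ be the matrix with entries $L(h\bm z^{\bm k-\bm l})$, $\bm k,\bm l\in[\bm0,\bm n-\bm m]$. This is the largest localizing matrix of $h$ that $\bm T$ determines. Since $\bm T_{g_i}$ is a principal submatrix of $\widehat{\bm T}_{g_i}$, the constraints
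\begin{align}
\label{eq:Chat}
\bm T\succeq\bm0,\qquad\widehat{\bm T}_{g_i}\succeq\bm0,\quad i=1,\dots,d,
\end{align}
imply \eqref{eq:C}. An MD-FS decomposition implies both.

If $\bm T\succeq\bm0$, then $\langle p,q\rangle=L(p\bar q)$ is a semi-inner product on each translate $\bm z^{\bm k}\cP_{\bm n}$. Its seminorm $\|p\|_L$ is unchanged when $p$ is multiplied by a monomial. We call $p$ \emph{null} if $\|p\|_L=0$.

\subsection{MD-FS Vandermonde Decomposition up to the Rank Limit}
We start from the known one-dimensional results.

\begin{lemma}[Carath\'eodory--Fej\'er, see \cite{yxs}; Yang and Xie \cite{yangxie}]
\label{lem:1D}
Let $d=1$ and let $\bm T\succeq\bm0$ have rank $r$, possibly full. Then $\bm T$ has a Vandermonde decomposition with $r$ terms. If also $\bm T_{g_1}\succeq\bm0$, it has one with $r$ terms and all frequencies in $\F_1$.
\end{lemma}

The next lemma supplies atoms without locating them. We need it only up to rank $R$; for $d=2$ and some cases of $d=3$, more is known \cite{bsv,qian}. The proof combines the classical differentiation argument for generalized Wronskians with shift operators as in \cite{yxs}.

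\begin{lemma}
\label{lem:exist}
If $\bm T\succeq\bm0$ has rank $r\le R$, then $\bm T$ has a Vandermonde decomposition with $r$ terms.
\end{lemma}

\begin{IEEEproof}
Let $\cH$ be $\cP_{\bm n}$ modulo the null polynomials, a Hilbert space of dimension $r$. Write $[p]$ for the class of $p$. For indeterminates $\bm w$ and $\bm k\ge\bm0$ put
\[
v_{\bm k}=\partial_{\bm w}^{\bm k}\Big[\prod\nolimits_j(z_j-w_j)^{n_j}\Big].
\]
This is a nonzero multiple of $[\prod_j(z_j-w_j)^{n_j-k_j}]$ if $\bm k\le\bm n$, and is zero otherwise. Order the indices lexicographically with $k_1$ least significant. Let $\cG$ be the set of $\bm k$ for which $v_{\bm k}$ is not a combination of its predecessors over the field $\mathbb C(\bm w)$. Then $|\cG|=r$.

Differentiating a linear relation shows that $\bm k\notin\cG$ implies $\bm k+\bm e_j\notin\cG$. Hence $\cG$ contains at most one of the points $n_i\bm e_i$, since two would force $r\ge n_i+n_j+1$. Let $i$ be the index of that point, or $i=1$ if there is none. Then $k_j<n_j$ for all $\bm k\in\cG$ and $j\ne i$.

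Let $\cP'=\cP_{\bm n-\bm1+\bm e_i}$. Choose a value of $\bm w$ at which the $v_{\bm k}$, $\bm k\in\cG$, form a basis of $\cH$. The map $p\mapsto[p\prod_{j\ne i}(z_j-w_j)]$ sends $\cP'$ onto $\cH$ and sends null polynomials to zero. So the classes of elements of $\cP'$ form a space of dimension at least $r$, which must be $\cH$. For $j\ne i$, the isometry $U_j[p]=[z_jp]$, $p\in\cP_{\bm n-\bm e_j}$, is therefore a unitary operator on $\cH$. These operators commute, as one sees by applying them to $[p]$ with $p\in\cP'$.

Each $U_j$ has at most $2n_j$ distinct eigenvalues. For $j\ge2$ this follows from $r\le R\le2n_j$. If $j=1\ne i$, then $n_1\bm e_1\notin\cG$, so $v_{\bm0},v_{\bm e_1},\dots,v_{n_1\bm e_1}$ are dependent for every value of $\bm w$. Taking $\bm w=\bm0$ and cancelling a monomial gives a nonzero null polynomial $q(z_1)$ of degree at most $n_1$. Thus $q(U_1)$ annihilates every $[\bm z^{\bm k}]$ with $k_1=0$. The $U_1$-orbits of these vectors span $\cH$, so $q(U_1)=0$.

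Let $E_{\bm\lambda}$ be the joint spectral projections of the $U_j$, and let $\bm G_{\bm\lambda}$ be the Gram matrix of the vectors $E_{\bm\lambda}[z_i^k]$, $0\le k\le n_i$. These vectors span $E_{\bm\lambda}\cH$, so the ranks of the $\bm G_{\bm\lambda}$ add up to $r$. Moreover,
\[
\mathcal B(\bm k-\bm l)=\sum\nolimits_{\bm\lambda}\bm G_{\bm\lambda}(k_i,l_i)\prod\nolimits_{j\ne i}\lambda_j^{k_j-l_j}.
\]
By the eigenvalue count, the arrays $(\prod_{j\ne i}\lambda_j^{\kappa_j})_{|\kappa_j|\le n_j}$ are distinct columns of a Kronecker product of Vandermonde matrices with full column rank. They are thus independent, and so $\bm G_{\bm\lambda}(k_i,l_i)$ depends only on $k_i-l_i$. Applying Lemma~\ref{lem:1D} to each $\bm G_{\bm\lambda}$ finishes the proof.
\end{IEEEproof}

As in \cite{li,lasserre}, atoms will be located by interpolation. The gain comes from distributing the interpolation conditions over the coordinates. An \emph{$i$-line} is a subset of $\U^d$ obtained by fixing all coordinates except the $i$-th.

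\begin{lemma}
\label{lem:interp}
Let $Z\subset\U^d$, $\bm f\notin Z$ and $\bm m\ge\bm0$. Suppose that $|Z|\le m_i+m_j$ for all $i\ne j$, and that for each $i$ the $i$-line through $\bm f$ contains at most $m_i$ points of $Z$. Then some $q\in\cP_{\bm m}$ vanishes on $Z$ but not at $\bm f$.
\end{lemma}

\begin{IEEEproof}
We assign each point of $Z$ to a coordinate in which it differs from $\bm f$, using coordinate $i$ at most $m_i$ times. First assign the points that differ in one coordinate only. Every remaining point has two choices $i,j$. They cannot both be exhausted, because fewer than $m_i+m_j$ points were assigned before it. Let $q$ be the product over $\bm f'\in Z$ of $z_i-e^{\imath2\pi f_i'}$, where $i$ is the coordinate assigned to $\bm f'$.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
Let $r={\rm rank}(\bm T)$.

(a) If $r\le N_1+N_2-3$, then $\bm T$ has an MD-FS decomposition with $r$ terms if and only if \eqref{eq:C} holds.

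(b) If $r\le N_1+N_2-2$, then $\bm T$ has an MD-FS decomposition with $r$ terms if and only if \eqref{eq:Chat} holds.

(c) Let $r\le N_1+N_2-2$. If an $r$-term Vandermonde decomposition has fewer than $N_i$ frequencies on every $i$-line, for every $i$, then it is the only Vandermonde decomposition of $\bm T$ with distinct frequencies.
\end{theorem}

\begin{IEEEproof}
Necessity in (a) and (b) was noted above. For sufficiency, let $Z$ be the set of frequencies given by Lemma~\ref{lem:exist}. Its $r$ atoms are independent, so an $i$-line contains at most $N_i$ points of $Z$. Call the line \emph{full} if it contains exactly $N_i$. Distinct full lines are disjoint, since two that meet would contain at least $N_i+N_j-1>R$ points.

Suppose that $\bm f_\ell\in Z$ lies on no full line, and fix $i$. Take $\bm m=\bm n-\bm1$ in case (a) and $\bm m=\bm n-\bm e_i$ in case (b). In both cases $r-1\le m_j+m_k$ for $j\ne k$, and the $j$-line through $\bm f_\ell$ contains at most $n_j-1\le m_j$ other points. Lemma~\ref{lem:interp} gives $q\in\cP_{\bm m}$ vanishing on $Z\setminus\{\bm f_\ell\}$ but not at $\bm f_\ell$. Then
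\[
0\le L(g_i|q|^2)=\sigma_\ell\,g_i(\bm f_\ell)\,|q(\bm f_\ell)|^2 .
\]
Since $i$ was arbitrary, $\bm f_\ell\in\F$.

The points on a full $i$-line need not lie in $\F$, so we replace them. The number of points of $Z$ off this line is $r-N_i$, which is at most $n_j-1$ for every $j\ne i$. Taking one linear factor for each such point gives $q\in\cP_{\bm n-\bm1}$ that does not involve $z_i$, vanishes at those points, and equals $1$ on the line. For $j\ne i$, the inequality $L(g_j|q|^2)\ge0$ shows that the $j$-th coordinate of the line lies in $\F_j$. Also $L(g_i|p(z_i)q|^2)\ge0$ whenever $\deg p\le n_i-1$. Hence the $N_i\times N_i$ Toeplitz matrix of the atoms on the line satisfies both hypotheses of Lemma~\ref{lem:1D}. We can therefore replace these atoms by $N_i$ atoms on the same line and inside $\F$, without changing $\bm T$. Doing so for every full line proves (a) and (b).

For (c), let $Z$ be the given frequencies and let $\bm f\notin Z$. Lemma~\ref{lem:interp} with $\bm m=\bm n$ gives a null polynomial that is nonzero at $\bm f$. So $\bm f$ occurs in no decomposition. The weights on $Z$ are unique because its atoms are independent.
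\end{IEEEproof}

Both rank bounds are exact. The second one remains exact after adding the products $g_ig_j$, or any other finite list of polynomials that are nonnegative on $\F$.

\begin{theorem}
\label{thm:sharp}
Fix any $d\ge2$, any sizes and any intervals.

(a) For each $r$ with $N_1+N_2-2\le r\le N_D$, some $\bm T$ of rank $r$ satisfies \eqref{eq:C} and has no MD-FS decomposition.

(b) Let $h_1,\dots,h_J\in\cT$ be real and nonnegative on $\F$. For each $r$ with $N_1+N_2-1\le r\le N_D$, some $\bm T\succeq\bm0$ of rank $r$ satisfies $\widehat{\bm T}_{h_j}\succeq\bm0$ for all $j$ and has no MD-FS decomposition.
\end{theorem}

\begin{IEEEproof}
It suffices to treat the smallest rank in each part. Indeed, the matrices with an MD-FS decomposition form a closed cone, and the atoms from $\F$ span $\mathbb C^{N_D}$. So the rank of a counterexample can be raised one step at a time by adding such atoms with small weights.

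Put $\gamma_i=1-\Delta_i$. Since $\gamma_1,\gamma_2\in(0,1)$, there is $b$ with $0<b<\gamma_1<b+\gamma_2<1$. Consider the closed curve
\[
\bm f(\omega)=(f_{H,1}+\omega,\ f_{H,2}+\omega-b,\ c_3,\dots,c_d),\quad\omega\in\U.
\]
Its first coordinate leaves $\F_1$ exactly on $(0,\gamma_1)$, and its second leaves $\F_2$ exactly on $(b,b+\gamma_2)$. Thus it lies in $\F$ exactly on the arc $I=[b+\gamma_2,1]$. At the left endpoint of $I$ we have $g_1>0$, and at the right endpoint $g_2>0$. On the curve, $\cP_{\bm m}$ restricts onto the polynomials of degree at most $m_1+m_2$ in $\zeta=e^{\imath2\pi\omega}$.

In both parts, $L$ is integration against a positive measure $\nu$ on the curve. It has unit masses at some interior points $\omega_\ell$ of $I$ and at one or both endpoints, and a small mass $\delta>0$ at $b/2\notin I$. With $g_I$ defined for $I$ as in \eqref{eq:g}, put
\[
P(\omega)=g_I(\omega)\prod\nolimits_\ell|\zeta-e^{\imath2\pi\omega_\ell}|^2 .
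\]
Then $P\ge0$ on $I$, while $\int P\,d\nu=\delta P(b/2)<0$.

For (a), use $R-2$ interior points and the left endpoint. Then $\bm T$ has rank $R$ and $P$ has degree $R-1$. Every $g_j$ with $j\ge2$ is nonnegative on the support of $\nu$. Since $g_1>0$ at the $R-1$ unit masses, the form $\int g_1|p|^2d\nu$ is positive definite on polynomials in $\zeta$ of degree at most $R-2$ when $\delta$ is small. So \eqref{eq:C} holds.

We prove slightly more than is needed here: no positive measure $\mu$ on $\F$ satisfies
\begin{align}
\label{eq:partial}
\textstyle\int\bm z^{\bm k-\bm e_1}d\mu=L(\bm z^{\bm k-\bm e_1}),\qquad\bm k\in[\bm0,\bm n].
\end{align}
These monomials include $1$, $z_2/z_1$ and $z_3,\dots,z_d$, which are unimodular constants on the curve. By the equality case of the triangle inequality, they take the same values on the support of $\mu$. So $\mu$ is carried by the curve, and hence by $I$. By \eqref{eq:partial}, $\mu$ and $\nu$ agree on $\zeta^k$ for $0\le k\le R-1$, and by conjugation for $|k|\le R-1$. This gives $\int P\,d\mu<0$, a contradiction.

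For (b), discard every $h_j$ that vanishes identically on the curve, since its localizing matrix will be zero. Use both endpoints of $I$, and $R-1$ interior points at which all remaining $h_j$ are positive. Then $\bm T$ has rank $R+1$ and $P$ has degree $R$. An MD-FS decomposition would be carried by $I$ and would agree with $\nu$ on $\zeta^k$ for $|k|\le R$, so none exists.

Let $h=h_j$ have degrees $\bm m$. To get $\widehat{\bm T}_h\succeq\bm0$ for small $\delta$, it suffices that $h>0$ at $R+1-m_1-m_2$ of the unit masses. If $m_1+m_2\ge2$, the interior points are enough. If $m_1+m_2=0$, then $h$ is a positive constant on the curve. If $m_1+m_2=1$, then on the curve $h$ is a nonzero trigonometric polynomial of degree at most one in a single variable $f_i$, $i\in\{1,2\}$, and it is nonnegative on $\F_i$. One endpoint of $I$ corresponds to an interior point of $\F_i$. A zero there would be double and would exclude any other zero. So $h>0$ at some endpoint, which gives the required $R$ points.
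\end{IEEEproof}

\subsection{MD-FS Vandermonde Decomposition at Arbitrary Rank}
By Theorem~\ref{thm:sharp}, a statement for all ranks must allow an error. We will bound it in terms of
\begin{align}
\eta\triangleq\sum\nolimits_{i=1}^d\Delta_i(\Delta_i+1/N_i).
\end{align}
In the following lemmas, $\bm T$ satisfies \eqref{eq:C}. After modulation and scaling we assume that $c_i=0$ and $t_0=1$. The letter $C$ denotes constants that depend only on $d$, and all $\Delta_i$ are assumed smaller than a suitable constant depending only on $d$.

\begin{lemma}
\label{lem:comp}
Let $\varphi\in\cT$ depend only on $f_i$ and be nonnegative on $\F_i$. Let $q\in\cP_{\bm n-\bm1}$ not involve $z_i$. Then $L(\varphi|q|^2)\ge0$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:C}, the univariate functional $\varphi\mapsto L(\varphi|q|^2)$ satisfies both hypotheses of Lemma~\ref{lem:1D}. It is therefore given by a positive measure on $\F_i$.
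\end{IEEEproof}

Define
\begin{align*}
m_i&=\lfloor(n_i-1)/6\rfloor,& M_i&=m_i+1,\\
s_i&=\sin(\pi\Delta_i),& u_i&=\sin(2\pi f_i)/s_i,\\
\rho_i&=(1+(d-1)/M_i^2)^{1/2},& Q&=\textstyle\prod_i[-\rho_i,\rho_i].
\end{align*}
Then $6m_i<n_i\le6M_i$, and $\bm u$ identifies $\F$ with $[-1,1]^d$. A polynomial of degree $k$ in $u_i$ is also a trigonometric polynomial of degree $k$ in $f_i$. For such polynomials, $L$ refers to the variable $\bm f$ and $\|\cdot\|_Q$ to the variable $\bm u$.

The constraints \eqref{eq:C} contain no products $g_ig_j$. We recover positivity on products by passing to a larger cube, an idea used by Baldi and Slot \cite{baldislot}. Fej\'er's identity keeps the enlargement of order $M_i^{-2}$.

\begin{lemma}
\label{lem:prod}
For each $i$, let $\varphi_i(u_i)$ have degree at most $4m_i$ and be nonnegative on $[-\rho_i,\rho_i]$. Then $L(\prod_i\varphi_i)\ge0$.
\end{lemma}

\begin{IEEEproof}
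Drop the index $i$ and write $u=\cos\theta$. The closed form of the Fej\'er kernel gives
\[
\sin^2\theta=\frac{\sin^2M\theta}{M^2}+\frac4M\sum_{k=1}^{M-1}\Big(1-\frac kM\Big)(\sin\theta\sin k\theta)^2 .
\]
Each $\sin\theta\sin k\theta$ is a polynomial in $u$ of degree $k+1$. With $\mathsf T_M$ the Chebyshev polynomial, it follows that
\[
\rho^2-u^2=W(u)+(d-\mathsf T_M(u)^2)/M^2,
\]
where $W$ is a sum of squares of polynomials of degree at most $M$. By the Markov--Luk\'acs theorem, $\varphi=A^2+(\rho^2-u^2)B^2$ with $\deg A\le2m$ and $\deg B\le2m-1$ (so $B=0$ if $m=0$). Hence $\varphi=\varphi^+-\varphi^-$, where
\[
\varphi^+=A^2+WB^2+dB^2/M^2,\quad\varphi^-=\mathsf T_M^2B^2/M^2 .
\]
On $[-1,1]$ we have $d\varphi^-\le\varphi^+$. Both $\varphi^\pm$ are sums of squares of polynomials of degree at most $3m$ in $u$. They are thus sums of terms $|q(z)|^2$ with $\deg q\le6m\le n-1$.

For $S\subset\{1,\dots,d\}$ put $a_S=L(\prod_{i\in S}\varphi_i^-\prod_{i\notin S}\varphi_i^+)\ge0$. Lemma~\ref{lem:comp} gives $a_{S\cup\{i\}}\le a_S/d$ for $i\notin S$. The sums $b_k=\sum_{|S|=k}a_S$ therefore satisfy $(k+1)b_{k+1}\le(d-k)b_k/d$, so they are nonincreasing. Hence $L(\prod_i\varphi_i)=\sum_k(-1)^kb_k\ge0$.
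\end{IEEEproof}

We next use the polynomial kernel method, as in \cite{laurentslot}. Let $J_i$ be even, nonnegative, $2\pi$-periodic trigonometric polynomials with mean one and degree at most $2m_i$. For $u_i=\rho_i\cos\theta_i$ and a continuous function $h$ on $Q$, put
\begin{align*}
\varphi_{\bm\psi}(\bm u)&=\prod\nolimits_i\tfrac12\big(J_i(\theta_i-\psi_i)+J_i(\theta_i+\psi_i)\big),\\
\cJ h&=\mathbb E_{\bm\psi}[h_{\bm\psi}\varphi_{\bm\psi}],\qquad h_{\bm\psi}=h\big((\rho_i\cos\psi_i)_i\big),
\end{align*}
where $\bm\psi$ is uniform on $[0,2\pi)^d$. Each factor of $\varphi_{\bm\psi}$ is a polynomial in $u_i$ of degree at most $\deg J_i$, nonnegative on $[-\rho_i,\rho_i]$. Also $\cJ1=1$.

\begin{lemma}
\label{lem:kernel}
The functional $h\mapsto L(\cJ h)$ is a probability measure on $Q$, and $\|\cJ h\|_L\le\|h\|_Q$. Every polynomial $q(\bm u)$ with degrees at most $\bm m$ satisfies $\|q\|_L\le3^d\|q\|_Q$.
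\end{lemma}

\begin{IEEEproof}
Lemma~\ref{lem:prod} gives $L(\varphi_{\bm\psi})\ge0$, which proves the first claim. It also gives $L(\varphi_{\bm\psi}\varphi_{\bm\psi'})\ge0$. For $\|h\|_Q\le1$, the second claim then follows by applying $L$ to
\[
1-|\cJ h|^2=\mathbb E_{\bm\psi,\bm\psi'}\big[(1-\Re(h_{\bm\psi}\overline{h_{\bm\psi'}}))\varphi_{\bm\psi}\varphi_{\bm\psi'}\big].
\]
Let $F_k$ be the Fej\'er kernel of degree $k-1$, with $F_0=0$. The de la Vall\'ee Poussin kernel $((2m+1)F_{2m+1}-mF_m)/(m+1)$ reproduces polynomials of degree at most $m$. Using it in each variable writes $q$ as a combination of terms $\cJ q$ whose coefficients have absolute sum at most $3^d$. This proves the last claim.
\end{IEEEproof}

The key step is to approximate polynomials of the full degree $\bm n$ with an error that does not grow with $\bm n$.

\begin{lemma}
\label{lem:approx}
There are a probability measure $\mu$ on $\F$ and a linear map $K$ from $\cT$ to the polynomials in $\bm u$ with degrees at most $\bm m$ such that, for all $p\in\cT$,
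\begin{gather}
\label{eq:K1}
L(Kp)=\textstyle\int p\,d\mu,\qquad\|Kp\|_L\le\|p\|_{\F},\\
\label{eq:K2}
|L(p-Kp)|\le C\eta\|p\|_\infty .
\end{gather}
If $p\in\bm z^{-\bm m}\cP_{\bm n}$, then also $\|p-Kp\|_L\le C\eta\|p\|_\infty$.
\end{lemma}

\begin{IEEEproof}
Let $\|p\|_\infty\le1$. We may assume that $s_i\rho_i\le1/4$. For $\bm u\in Q$ let $\tilde p(\bm u)$ be the value of $p$ at $2\pi f_i=\arcsin(s_iu_i)$. Bernstein's inequality gives
\begin{align}
\label{eq:bern}
\|\partial_i\tilde p\|_Q\le Cn_i\Delta_i,\quad\|\partial_i\partial_j\tilde p\|_Q\le Cn_in_j\Delta_i\Delta_j .
\end{align}

\emph{Step 1: smoothing.} Let $J_i$ be the Fej\'er--Korovkin kernel of degree $m_i$, whose first Fourier coefficient is $\lambda_i=\cos(\pi/(m_i+2))$. Put $Kp=\cJ h$ with $h(\bm u)=\tilde p((u_i/\rho_i)_i)$. This uses only values of $p$ on $\F$, so Lemma~\ref{lem:kernel} gives \eqref{eq:K1}.

In the $i$-th variable, $\cJ$ averages over a random point whose mean is $\lambda_iu_i$ and whose mean squared distance from $u_i$ is at most $2\rho_i^2(1-\lambda_i)$. Both $1-\lambda_i$ and $\rho_i-1$ are at most $C/n_i^2$. Taylor's formula, applied one variable at a time, yields
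\begin{align}
\label{eq:smooth}
\|Kp-\tilde p\|_Q\le C\sum_i\frac{\|\partial_i\tilde p\|_Q+\|\partial_i^2\tilde p\|_Q}{n_i^2}.
\end{align}
This inequality holds for every $p\in\cT$. For $\|p\|_\infty\le1$, its right-hand side is at most $C\eta$ by \eqref{eq:bern}.

\emph{Step 2: lowering the degree.} Consider one variable and drop the index. For complex $|v|\le1/2$ we have $|\arcsin v|<1$. So $p$, as a function of $v=\sin2\pi f=su$ near $f=0$, is analytic and bounded by $e^n$ on that disc. Its $k$-th Taylor coefficient is at most $2^ke^n$ in modulus. Let $Vp$ be its Taylor polynomial of degree $m$. Since $n\le6M$,
\[
\|Vp-\tilde p\|_{[-\rho,\rho]}\le2e^n(2s\rho)^M\le(C\Delta)^M .
\]
In particular $\|Vp\|_{[-\rho,\rho]}\le2$. As a trigonometric polynomial, $Vp$ satisfies $\|Vp\|_\infty\le2^Me^n$, and $p-Vp$ vanishes to order $M$ at $z=1$. Hence
\begin{align}
\label{eq:div}
p-Vp=(1-z)^M\sum\nolimits_{k=-n}^{n-M}\chi_k(p)z^k
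\end{align}
for some linear functionals $\chi_k$. Multiplying by the power series of $(1-z)^{-M}$ shows that $|\chi_k(p)|\le\binom{2n}{M}(1+2^Me^n)$. Therefore $\sum_k\|\chi_k\|\le C^M$.

Now let $V_i$ act in the $i$-th variable, and put $V=V_1\cdots V_d$. The bounds just proved remain valid when the other variables are held fixed. Telescoping gives
\begin{align}
\label{eq:taylor}
\|Vp-\tilde p\|_Q\le C\sum\nolimits_i(C\Delta_i)^{M_i}.
\end{align}

\emph{Step 3: the remainder under $L$.} Expand the identity map as $\prod_i(V_i+({\rm Id}-V_i))$ and use \eqref{eq:div}. We obtain
\begin{align}
\label{eq:expand}
p-Vp=\sum_{S\ne\emptyset}\sum_{\bm k}\bm z^{\bm k}q_{S,\bm k}\prod_{i\in S}(1-z_i)^{M_i}.
\end{align}
Here $\bm k$ is supported on $S$, and $q_{S,\bm k}$ is a polynomial in the $u_j$, $j\notin S$, with degrees at most $m_j$. Moreover, $\sum_{\bm k}\|q_{S,\bm k}\|_Q\le2^d\prod_{i\in S}C^{M_i}$.

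Let $S'=\{i\in S:n_i\ge2\}$. If this set is empty, let $S'$ consist of one element of $S$ instead. For $i\in S\setminus S'$ we have $M_i=1$, and the triangle inequality removes the factor $1-z_i$ from the seminorm at the cost of a factor $2$. The factors with $i\in S'$ are then removed one at a time by Lemma~\ref{lem:comp}, with $\varphi=(\pi\Delta_i)^{2M_i}-|1-z_i|^{2M_i}$. The lemma applies because the cofactor lies in $\cP_{\bm n-\bm1}$ up to a monomial: we have $2m_j\le n_j-1$ always, and $M_j\le n_j-1$ when $n_j\ge2$. By Lemma~\ref{lem:kernel}, a term $\phi$ of \eqref{eq:expand} thus satisfies
\[
\|\phi\|_L\le6^d\|q_{S,\bm k}\|_Q\prod\nolimits_{i\in S'}(\pi\Delta_i)^{M_i}.
\]
Summing over all terms, and using that the $\Delta_i$ are small, gives
\begin{align}
\label{eq:rem}
\sum\nolimits_\phi\|\phi\|_L\le C\sum\nolimits_i(C\Delta_i)^{M_i}.
\end{align}
In each coordinate, the exponents of $\phi$ lie in a subinterval of $[-n_i,n_i]$ of length at most $n_i$. So $\phi$ and $1$ belong to a common translate of $\cP_{\bm n}$, and $|L(\phi)|\le\|\phi\|_L$ by the Cauchy--Schwarz inequality. Hence \eqref{eq:rem} bounds $|L(p-Vp)|$. If $p\in\bm z^{-\bm m}\cP_{\bm n}$, only $-m\le k\le n-m-M$ occurs in \eqref{eq:div}. All terms then lie in $\bm z^{-\bm m}\cP_{\bm n}$, and \eqref{eq:rem} also bounds $\|p-Vp\|_L$.

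\emph{Step 4: conclusion.} For each $i$, either $M_i\ge2$ or $N_i\le7$. So the right-hand sides of \eqref{eq:taylor} and \eqref{eq:rem} are at most $C\eta$. Finally, Lemma~\ref{lem:kernel} gives
\begin{align}
\label{eq:last}
|L(Vp-Kp)|\le\|Vp-Kp\|_L\le3^d\|Vp-Kp\|_Q,
\end{align}
which is at most $C\eta$ by \eqref{eq:smooth} and \eqref{eq:taylor}.
\end{IEEEproof}

\begin{theorem}
\label{thm:free}
There is a constant $C_d$, depending only on $d$, with the following properties.

(a) Suppose that $\varepsilon=C_d\eta\le1$. Every $\bm T$ satisfying \eqref{eq:C}, whatever its rank, is a finite sum
\begin{align}
\label{eq:free}
\bm T=\sum_\ell\sigma_\ell\bm a(\bm f_\ell)\bm a^H(\bm f_\ell)+\sum_j\tau_j\bm a(\bm f_j')\bm a^H(\bm f_j')
\end{align}
with $\bm f_\ell\in\F$, $\sigma_\ell>0$, $\bm f_j'\in\U^d$, $\tau_j\in\mathbb R$ and
\[
\sum\nolimits_\ell\sigma_\ell=t_0,\qquad\sum\nolimits_j|\tau_j|\le\varepsilon t_0 .
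\]
In particular, $\bm T$ is within $\varepsilon{\rm Tr}(\bm T)$, in nuclear norm, of a matrix with an MD-FS decomposition.

(b) If $N_1=\dots=N_d\ge8$, then (a) holds with $\varepsilon=C_d\sum_i\Delta_i^2$.

(c) The exponent two is optimal. Fix any sizes and let all $\Delta_i=\Delta$. There is $c>0$, depending on the sizes, such that for all small $\Delta$ some $\bm T\ne\bm0$ satisfying \eqref{eq:Chat} has $\sum_j|\tau_j|\ge c\Delta^2t_0$ in every representation \eqref{eq:free}.
\end{theorem}

\begin{IEEEproof}
If $t_0=0$ then $\bm T=\bm0$, so in (a) and (b) we normalize as above. For large $C_d$, the condition $\varepsilon\le1$ makes the $\Delta_i$ as small as the lemmas require.

(a) By \eqref{eq:K1} and \eqref{eq:K2}, the functional $L-\mu$ has norm at most $\varepsilon$ on the real elements of $\cT$. By the Hahn--Banach theorem, it is given by a signed measure on $\U^d$ of total variation at most $\varepsilon$. Carath\'eodory's convex hull theorem replaces $\mu$ and the two parts of this signed measure by finitely supported measures with the same integrals on $\cT$. This is \eqref{eq:free}. Each $\bm a\bm a^H$ has nuclear norm $N_D$, which gives the last assertion.

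(b) Write $n=n_i$ and $\eta'=\sum_i\Delta_i^2$. We remove the first-order error by correcting the mean of $\mu$. Lemma~\ref{lem:comp} gives $\beta_i=L(u_i)\in[-1,1]$. Also $\int u_i\,d\mu=\kappa\beta_i$, where $\kappa=\lambda_i/\rho_i\in(0,1)$ and $1-\kappa\le C/n^2$. If $\beta_i\ge0$, move each $u_i$ toward $1$ by the fraction $(\beta_i-\kappa\beta_i)/(1-\kappa\beta_i)$ of its distance from $1$. If $\beta_i<0$, move it toward $-1$ in the same way. This turns $\mu$ into a probability measure $\mu'$ on $\F$ with means $\beta_i$. The mean displacement in each coordinate is at most $C/n^2$.

For $\|p\|_\infty\le1$ put $p_0=p-\sum_i\partial_i\tilde p(\bm0)u_i$. Then $(L-\mu')(p)=(L-\mu')(p_0)$. By \eqref{eq:bern}, all first and second derivatives of $\tilde p_0$ are at most $Cn^2\eta'$ on $Q$. Hence $|(\mu-\mu')(p_0)|\le C\eta'$, and \eqref{eq:smooth} gives $\|Kp_0-\tilde p_0\|_Q\le C\eta'$.

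Since $n\ge7$, we have $M_i\ge2$ and $Vu_i=u_i$. So $p_0-Vp_0=p-Vp$ and $Vp_0-\tilde p_0=Vp-\tilde p$. The bounds \eqref{eq:taylor} and \eqref{eq:rem} for these differences are now at most $C\eta'$. Applying \eqref{eq:last} to $p_0$ yields $|(L-\mu)(p_0)|\le C\eta'$. We conclude as in (a), with $\mu'$ in place of $\mu$.

(c) We use the known obstruction at a corner of the cube (cf.\ \cite{baldislot}). Consider the cone of polynomials $W_0+\sum_i(1-v_i^2)W_i$ in real variables $\bm v$. Here $W_0$ and $W_i$ are sums of squares of polynomials with degrees at most $\bm n$ and $\bm n-\bm e_i$, respectively. This cone is closed, because the integral over $[-1,1]^d$ bounds all the Gram matrices.

The cone does not contain $w=(1+v_1)(1+v_2)$. To see this, set $v_j=0$ for $j\ge3$ and absorb those terms into $W_0$. Comparing values and gradients at $(-1,-1)$ forces $W_0,W_1,W_2$ to vanish there, and hence to vanish to second order. The Hessian of $w$ at that point would then equal that of $W_0$, but it is indefinite. So some linear functional $L_0$ is nonnegative on the cone and has $L_0(w)<0$.

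Take $c_i=0$ and $\gamma=\tan(\pi\Delta/2)$. Substitute $z_i=(1+\imath\gamma v_i)/(1-\imath\gamma v_i)$ and define
\[
L(p)=L_0\Big(p\prod\nolimits_i(1+\gamma^2v_i^2)^{n_i}\Big),\qquad p\in\cT .
\]
The argument of $L_0$ is a polynomial with degrees at most $2\bm n$. For $q\in\cP_{\bm k}$, the product $q\prod_i(1-\imath\gamma v_i)^{k_i}$ is a polynomial with degrees at most $\bm k$. Together with
\[
g_i=\frac{4\gamma^2(1-v_i^2)}{(1+\gamma^2)(1+\gamma^2v_i^2)},
\]
this shows that \eqref{eq:Chat} holds. Let $p=\prod_{i=1}^2(\sin2\pi f_i+\sin\pi\Delta)$. For $\Delta\le1/2$ we have $p\ge0$ on $\F$ and $\|p\|_\infty\le4$, so \eqref{eq:free} implies $L(p)\ge-4\sum_j|\tau_j|$. As $\Delta\to0$, we have $L(p)/(4\gamma^2)\to L_0(w)<0$, while $t_0\to L_0(1)$ stays bounded. This proves (c).
\end{IEEEproof}

\subsection{SDP Guarantees for the MD-FS Atomic Norm}
The SDP proposed in \cite{li} is
\begin{align}
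\label{eq:SDP}
\SDP(\bm x)=\min_{\bm T,t}\frac{t_0+t}2~~\text{s.t.}~\begin{bmatrix}\bm T&\bm x\\\bm x^H&t\end{bmatrix}\succeq\bm0,~\eqref{eq:C}.
\end{align}
It was shown there to equal the MD-FS atomic norm when the optimal $\bm T$ has rank below $N_1$. The preceding theorems give the exact rank range, and a bound for all other cases.

\begin{theorem}
\label{thm:AN}
(a) We have $\SDP(\bm x)\le\|\bm x\|_{\cA(\F)}$, with equality if some optimal $\bm T$ has rank at most $N_1+N_2-3$. If \eqref{eq:Chat} replaces \eqref{eq:C} in \eqref{eq:SDP}, rank at most $N_1+N_2-2$ suffices.

(b) For all sizes and intervals there is an $\bm x$ for which \eqref{eq:SDP} has an optimal $\bm T$ of rank $N_1+N_2-2$ and $\SDP(\bm x)<\|\bm x\|_{\cA(\F)}$.

(c) Suppose that $\varepsilon=C_d\eta\le1$. For every $\bm x$ there is an $\bm x'$ with
\[
\|\bm x'\|_{\cA(\F)}\le\SDP(\bm x),\quad\|\bm x-\bm x'\|_{\cA}\le\varepsilon\,\SDP(\bm x).
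\]
In particular, $\|\bm x\|_{\cA}/(1+\varepsilon)\le\SDP(\bm x)\le\|\bm x\|_{\cA(\F)}$.
\end{theorem}

\begin{IEEEproof}
Define $\xi$ on $\cP_{\bm n}$ by $\xi(\bm z^{\bm k})=x_{\bm k}$. By duality, $\|\bm x\|_{\cA(\F)}$ and $\|\bm x\|_{\cA}$ are the norms of $\xi$ with respect to $\|\cdot\|_\F$ and $\|\cdot\|_\infty$. The block constraint in \eqref{eq:SDP} implies
\begin{align}
\label{eq:xi}
|\xi(p)|\le\sqrt t\,\|p\|_L,\qquad p\in\cP_{\bm n}.
\end{align}

(a) As in \cite{li}, a representation $\bm x=\sum_\ell\alpha_\ell\bm a(\bm f_\ell)$ over $\F$ gives a feasible point with $\sigma_\ell=|\alpha_\ell|$ in \eqref{eq:VD} and $t=\sum_\ell|\alpha_\ell|$. This proves the inequality. Under the rank condition, Theorem~\ref{thm:main} gives $\|p\|_L\le\sqrt{t_0}\|p\|_\F$. By \eqref{eq:xi}, $\|\bm x\|_{\cA(\F)}\le\sqrt{tt_0}\le\SDP(\bm x)$.

(b) Let $\bm T$ be the matrix of rank $R$ constructed for Theorem~\ref{thm:sharp}(a), and let $\bm x$ be its column with index $\bm e_1$. The pair $(\bm T,t_0)$ is feasible. It is optimal, because every feasible value is at least $|x_{\bm e_1}|=t_0$. Suppose that $\bm x=\sum_\ell\alpha_\ell\bm a(\bm f_\ell)$ over $\F$ with $\sum_\ell|\alpha_\ell|=t_0$. The entry $x_{\bm e_1}=t_0$ forces $\alpha_\ell z_1(\bm f_\ell)=|\alpha_\ell|$. The measure with masses $|\alpha_\ell|$ at $\bm f_\ell$ then satisfies \eqref{eq:partial}, which is impossible.

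(c) Let $\bm x\ne\bm0$, let $(\bm T,t)$ be optimal, and modulate so that $c_i=0$. Apply Lemma~\ref{lem:approx} to $\bm T/t_0$. Let $\bm x'$ correspond to the functional $\xi'(p)=\xi(\bm z^{\bm m}K(\bm z^{-\bm m}p))$ on $\cP_{\bm n}$. By \eqref{eq:xi} and Lemma~\ref{lem:approx},
\[
|\xi'(p)|\le\sqrt{tt_0}\|p\|_\F,\quad|(\xi-\xi')(p)|\le\varepsilon\sqrt{tt_0}\|p\|_\infty .
\]
Since $\sqrt{tt_0}\le\SDP(\bm x)$, the two bounds follow. The last claim uses $\|\bm x'\|_{\cA}\le\|\bm x'\|_{\cA(\F)}$.
\end{IEEEproof}

In harmonic retrieval, one minimizes $\SDP(\bm x)$ subject to $\bm y=\bm\Phi\bm x$. Let $v^\star$ be the minimum of $\|\bm x\|_{\cA(\F)}$ under the same constraint. By (c), every SDP solution differs by at most $\varepsilon v^\star$ in each sample from a signal whose MD-FS atomic norm is at most $v^\star$. This needs no assumption on rank, frequency separation or $\bm\Phi$.

\section{Numerical Examples}
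The following examples can be checked by hand; no simulations are reported.

Let $N_1=N_2=2$ and $\F_1=\F_2=[-1/4,1/4]$, so that $g_i=2\cos2\pi f_i$. Put unit weights at $(0,-1/4)$ and $(1/2,1/4)$. Then $\bm T$ has rank $2$ and $\bm T_{g_1}=\bm T_{g_2}=0$, so \eqref{eq:C} holds. By Theorem~\ref{thm:main}(c) this is the only decomposition, although $1/2\notin\F_1$.

Next take the setting of \cite{li}, where $N_1=N_2=8$ and $\F=[0.3,0.4]\times[0.5,0.6]$. The earlier theorem covers ranks up to $7$. Theorem~\ref{thm:main} covers ranks up to $13$ with the same $49\times49$ localizing matrices, and up to $14$ with $56\times56$ matrices. To see the difference, put unit weights at $(0.3+\ell/140,\,0.5+\ell/140)$ for $\ell=1,\dots,13$, and weight $\delta$ at $(0.8,0)$. All these points lie on the curve $f_2=f_1+0.2$, where $\cP_{\bm n-\bm1}$ restricts to a space of dimension $13$. So \eqref{eq:C} holds for small $\delta>0$. The decomposition is unique and leaves $\F$, so by Theorem~\ref{thm:main}(b) the constraints \eqref{eq:Chat} reject this matrix for every $\delta>0$.

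\section{Conclusions}
We have determined the exact rank range in which localizing constraints characterize the MD-FS Vandermonde decomposition. It is $N_1+N_2-3$ for the constraints of \cite{li}, and $N_1+N_2-2$ for the best finite family of scalar localizing polynomials. At all higher ranks, the original constraints still give a decomposition and an atomic norm guarantee with relative error $O(\sum_i\Delta_i(\Delta_i+1/N_i))$, uniformly in the array size. The constant $C_d$ was not optimized, so this bound describes narrow intervals and is not a numerical estimate for the examples above. We have not determined the best error when the sizes grow while the intervals shrink.

\begin{thebibliography}{99}
\bibitem{tang} G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, ``Compressed sensing off the grid,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
\bibitem{chi} Y. Chi and Y. Chen, ``Compressive two-dimensional harmonic retrieval via atomic norm minimization,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~4, 2015.
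\bibitem{yangxie} Z. Yang and L. Xie, ``Frequency-selective Vandermonde decomposition of Toeplitz matrices with applications,'' \emph{Signal Process.}, vol.~142, 2018.
\bibitem{yxs} Z. Yang, L. Xie, and P. Stoica, ``Vandermonde decomposition of multilevel Toeplitz matrices with application to multidimensional super-resolution,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.
\bibitem{li} Y. Li, X. Zhang, Z. Ding, and X. Wang, ``Compressive multidimensional harmonic retrieval with prior knowledge,'' arXiv:1904.11404, 2019.
\bibitem{li2} Y. Li, X. Wang, and Z. Ding, ``Multi-dimensional spectral super-resolution with prior knowledge via frequency-selective Vandermonde decomposition and ADMM,'' arXiv:1906.00278, 2019.
\bibitem{lasserre} J. B. Lasserre, ``Rank conditions for exactness of semidefinite relaxations in polynomial optimization,'' arXiv:2501.06052, 2025.
\bibitem{blekherman} G. Blekherman, ``Positive Gorenstein ideals,'' arXiv:1203.3775, 2012.
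\bibitem{bsv} G. Blekherman, R. Sinn, and M. Velasco, ``Do sums of squares dream of free resolutions?'' arXiv:1607.03551, 2016.
\bibitem{qian} L. Qian and T. Zhang, ``Bound entanglement as a trigonometric moment problem,'' arXiv:2611.24473, 2026.
\bibitem{laurentslot} M. Laurent and L. Slot, ``An effective version of Schm\"udgen's Positivstellensatz for the hypercube,'' arXiv:2109.09528, 2021.
\bibitem{baldislot} L. Baldi and L. Slot, ``Degree bounds for Putinar's Positivstellensatz on the hypercube,'' arXiv:2302.12558, 2023.
\bibitem{gribling} S. Gribling, E. de Klerk, and J. C. Vera, ``Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies,'' arXiv:2605.31496, 2026.
\bibitem{optimal} A. Taveira Blomenhofer \emph{et al.}, ``Optimal degree bounds for sum-of-squares representations,'' arXiv:2610.24638, 2026.
\end{thebibliography}

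\end{document}
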